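# A Speed Observer for Induction Motors with a Linear Rotor of Unknown Order, Based on a Zero-Slip Probe

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for sensorless speed observers of induction motors rest on a rotor model, usually a single cage. We allow any linear, symmetric, resistive–inductive rotor whose time constants and total coupling lie within known bounds. The number of rotor circuits is unknown and may be infinite. For distributed rotors and band-limited stationary signals, we show that a small constant speed bias is bounded by a multiple of the current mismatch *if and only if* the slip spectrum overlaps its mirror image. We then add a small flux probe to a direct torque controller and adapt its frequency until it is at rest relative to the rotor. The speed estimate converges *exponentially under every rotor motion of bounded speed*. This requires known stator resistance and initial stator flux, ideal sliding, slow adaptation, and a constant torque command in a range that excludes zero and stays below pull-out (55% of it for a single cage). Convergence persists if the probe fades out slowly. A slow outer loop regulates the mean speed exactly, for unknown inertia and a constant load in the same range. At sufficiently high speed and limited acceleration, current feedback removes small flux errors and bounds the effect of small voltage offsets.

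## I. INTRODUCTION

The speed of an induction motor (IM) is its stator frequency minus its slip. The slip depends on the rotor, which is the part of the machine we know least about. Pyrkin *et al.* [1] estimate the speed when the rotor resistance and a constant load torque are unknown. They assume an excitation condition, and leave its verification and closed-loop operation as open problems.

A rotor with deep bars or several cages, however, has no single resistance. It has a frequency-dependent impedance, and a resistance identified at one frequency gives the wrong slip at another. This leads to the following question.

**Unknown Rotor Problem.** Consider a voltage-fed IM with

- *measurable* stator current and voltage;
- *known* stator resistance;
- *unknown* inductances and rotor dynamics, of unknown and possibly infinite order;
- *unknown* inertia and time-varying load.

Find which excitation determines the speed, and design a drive that generates this excitation and estimates the speed without asymptotic error.

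**State of the Art.** Earlier work falls into three groups.

- Most of it uses the *single-cage* model. This includes the observability analysis [2], the global observer [3] for known parameters, and the adaptive schemes [1], [4], [5], [6], which need excitation conditions. The global controller [7] uses known parameters and a flux obtained by integration. Flux variation is used to separate speed from rotor resistance in [8], [9], and low-frequency injection to operate at zero frequency in [10].
- The speed estimator of [11] accounts for the *deep-bar effect* by including it in the rotor model.
- Other methods exploit *slot harmonics* [12] or *saturation* [13]. Both effects are absent from the machines considered here.

We know of no earlier proof of exact speed estimation for a symmetric rotor of unknown order, and no characterization of the excitation it requires.

**About the Paper.** Our solution covers moderate, nonzero torque commands that vary slowly. It uses the initial stator flux, except in a local result at high speed. It has three components.

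**C1** A symmetry argument. The rotor responds to opposite slips with conjugate admittances. For band-limited signals and distributed rotors, this is the only source of first-order information on the speed (Proposition 1).

**C2** Direct torque control [14], [15], with the speed read from a relay as in [16]. In the sliding mode, the electrical error equations do not contain the rotor motion.

**C3** A null measurement. A flux component at zero slip induces no rotor current, whatever the rotor is. We show that an observer with three adapted parameters finds this null (Proposition 2). The fact behind the null is classical, and so is the averaging technique [17] used in the proof.

Section II gives the model and Section III the excitation condition. Sections IV and V present the drive and its convergence. Section VI closes the speed loop, Section VII treats flux drift, and Section VIII concludes.

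**Notation.** Two-phase quantities are complex numbers, and $j^2=-1$. For a measure $m$ and a function $f_\alpha$ of $\alpha$, we write $\langle f\rangle=\int f_\alpha\,dm(\alpha)$ and $\|f\|^2=\langle|f|^2\rangle$. The positive constants $c,C$ may change from line to line. All variables are normalized, and the number of pole pairs is absorbed in the units.

## II. PROBLEM FORMULATION

In the stator frame the machine is described by

$$
\begin{aligned}
\dot\psi&=v-R_si,\\
\dot\xi_\alpha&=j\omega\xi_\alpha+\alpha(\psi-\xi_\alpha),\\
i&=\gamma\psi+\langle\psi-\xi\rangle .
\end{aligned}\tag{1}
$$

Here $\psi,i,v$ are the stator flux, current and voltage, $\omega=\dot\theta$ is the rotor speed, and $\gamma=1/L_s>0$. The state $\xi\in L^2(m)$ collects the rotor modes. The mode $\xi_\alpha$ has decay rate $\alpha$, and the positive measure $m$ gives its coupling to the stator. The torque is $\tau=\operatorname{Im}(\bar\psi i)$.

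The model of [1], with rotor flux $\lambda$ and leakage coefficient $\sigma$, is the case in which $m$ is a single atom. The atom is at $\alpha=R_r/(\sigma L_r)$, its mass is $(1-\sigma)/(\sigma L_s)$, and $\xi=L_s\lambda/M$. Any finite set of coupled symmetric rotor windings reduces to (1) by simultaneous diagonalization of its magnetic energy and dissipation. We call the rotor *distributed* if $m$ has infinite support.

**Assumption 1.** The pair $(\gamma,m)$ belongs to the class $\mathcal M$ defined by

$$
\operatorname{supp}m\subset[a,b],\qquad m_-<\langle1\rangle<m_+,
$$

where $a,b,m_\pm$ are known positive numbers.

A flux rotating at slip $\nu$ relative to the rotor draws the steady-state current $Y(\nu)\psi$, where

$$
Y(\nu)=\gamma+\langle N(\nu)\rangle,\qquad N_\alpha(\nu)=\frac{j\nu}{\alpha+j\nu}.
$$

Note that $Y(-\nu)=\overline{Y(\nu)}$. The torque–slip curve at unit flux is

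$$
F(\nu)=\operatorname{Im}Y(\nu)=\Big\langle\frac{\alpha\nu}{\alpha^2+\nu^2}\Big\rangle .
$$

For $|\nu|\le s_+:=0.3a$, comparison of the integrands gives

$$
c\le F'(\nu)\le C,\qquad 0\le\operatorname{Re}\langle N(\nu)\rangle\le0.3\,|F(\nu)|. \tag{2}
$$

The aim is to estimate $\omega$ without knowing $(\gamma,m)$. Except in Section VI, no mechanical equation is used.

## III. THE EXCITATION THAT DETERMINES THE SPEED

Suppose that the flux seen from the rotor, $e^{-j\theta}\psi$, is stationary and that its power spectrum $\Sigma$ has compact support. For example, $\sum_l\Psi_le^{j\nu_lt}$ has $\Sigma=\sum_l|\Psi_l|^2\delta_{\nu_l}$.

A second machine, with the same flux and with speed $\omega(t)+d$, sees every slip reduced by $d$. The smallest mean-square difference between the two steady-state currents is therefore

$$
\mathcal D(d)^2=\inf_{(\gamma^\sharp,m^\sharp)\in\mathcal M}\int|Y(\nu)-Y^\sharp(\nu-d)|^2\,d\Sigma(\nu).
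$$

Let $\check\Sigma$ be the image of $\Sigma$ under $\nu\mapsto-\nu$. The *mirror overlap* $\mathcal O$ is the total mass of $\Sigma\wedge\check\Sigma$, the largest measure below both. For a line spectrum, $\mathcal O>0$ means that there is a line at zero slip or a pair of lines at opposite slips.

**Proposition 1.** Let Assumption 1 hold.

(i) For each $d_0>0$ there is $c>0$, depending only on $\mathcal M$, $d_0$ and the bandwidth of $\Sigma$, such that $\mathcal D(d)\ge c\sqrt{\mathcal O}\,|d|$ for $|d|\le d_0$.

(ii) If the rotor is distributed, then

$$
\limsup_{d\to0}\frac{\mathcal D(d)}{|d|}\le\frac{2m_+}{a}\sqrt{\mathcal O}.
$$

(iii) Suppose that $\Sigma$ has $n$ lines, $\mathcal O=0$, and $\operatorname{supp}m$ has at least $2n$ points. Then, for every small $d$, some machine in $\mathcal M$ running at speed $\omega+d$ has exactly the same steady-state voltage and current.

*Proof.* (i) Put $D(\nu)=Y(\nu)-Y^\sharp(\nu-d)$. Conjugate symmetry eliminates $Y$:

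$$
D(\nu)-\overline{D(-\nu)}=2jd\int\frac{\alpha\,dm^\sharp(\alpha)}{(\alpha+j(\nu+d))(\alpha+j(\nu-d))}.
$$

Let $|\nu|\le\nu_0$ on the support of $\Sigma$. As $\alpha$ varies, the argument of each factor in the denominator stays in an interval of length $\arctan((\nu_0+d_0)/a)<\pi/2$. The integrand thus lies in a sector whose opening is uniformly less than $\pi$, so the integral has modulus at least $c$.

Take norms in $L^2(\Sigma\wedge\check\Sigma)$. This measure is symmetric and lies below $\Sigma$, hence $2c|d|\sqrt{\mathcal O}\le2\|D\|_{L^2(\Sigma)}$.

(ii) Take $\gamma^\sharp=\gamma+h_0d$ and $m^\sharp=(1+hd)m$, with $h_0$ real and $h$ real and bounded. This machine is in $\mathcal M$ for small $d$. The upper limit in (ii) is therefore at most $\|Y'-Z\|_{L^2(\Sigma)}$, where $Z=h_0+\langle hN\rangle$.

These functions $Z$ are dense in the real Hilbert space

$$
\mathcal H=\{f\in L^2(\Sigma+\check\Sigma):f(-\nu)=\overline{f(\nu)}\}.
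$$

Indeed, if $f\in\mathcal H$ is orthogonal to all of them, then

$$
\int\frac{\overline{f(\nu)}}{\alpha+j\nu}\,d(\Sigma+\check\Sigma)=0\qquad(\alpha\in\operatorname{supp}m).
$$

The support has an accumulation point, so by analyticity this holds for all $\alpha>0$. Expansion at $\alpha=\infty$ shows that $f$ is orthogonal to all polynomials. Hence $f=0$.

Let $\varsigma=d\Sigma/d(\Sigma+\check\Sigma)$, so that $\varsigma(-\nu)=1-\varsigma(\nu)$. Then $(2\varsigma-1)Y'\in\mathcal H$. Its squared distance from $Y'$ in $L^2(\Sigma)$ is

$$
\int4\varsigma(1-\varsigma)^2|Y'|^2\,d(\Sigma+\check\Sigma)\le4(m_+/a)^2\,\mathcal O,
$$

because $|Y'|\le m_+/a$ and $\varsigma(1-\varsigma)^2\le\min(\varsigma,1-\varsigma)$.

(iii) The real-linear map $h\mapsto(\langle hN(\nu_l)\rangle)_l\in\mathbb C^n$ is onto. Otherwise some nontrivial combination $\operatorname{Re}\sum_lc_lN_\alpha(\nu_l)$ would vanish on $\operatorname{supp}m$. Since $\mathcal O=0$, the $2n$ numbers $\pm j\nu_l$ are distinct. The combination is therefore a nonzero rational function of $\alpha$ with at most $2n-1$ zeros, a contradiction.

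Restrict $h$ to a subspace of dimension $2n$ on which the map is invertible. For small $d$, the equations

$$
\langle hN(\nu_l-d)\rangle=Y(\nu_l)-Y(\nu_l-d),\qquad l=1,\dots,n,
$$

then have a solution $h=O(d)$. The machine $(\gamma,(1+h)m)$ has the same flux and current, hence the same voltage. ∎

**Remark 1.** The two machines in (iii) have equal torque and acceleration, so knowing the inertia and the load does not separate them. No number of spectral lines, that is, no order of persistent excitation, suffices by itself.

**Remark 2.** Modulating the flux amplitude at frequency $\nu_m$ around a slip $s>0$ gives the lines $s$ and $s\pm\nu_m$. The overlap is zero unless $\nu_m\in\{s,2s\}$. Since $s$ is unknown, the probe frequency has to be found by feedback.

## IV. A ZERO-SLIP PROBE AND ITS REGRESSION EQUATION

Let $\Psi>0$ be the flux level, $\Psi^2u(t)$ the torque command and $\epsilon(t)\in[0,1/2]$ the probe amplitude. Both $u$ and $\epsilon$ are Lipschitz. The commanded flux is

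$$
\psi^\star=\Psi e^{j\hat\theta}(e^{j\chi}+\epsilon),\qquad \dot{\hat\theta}=\hat\omega,\qquad\dot\chi=\hat s. \tag{3}
$$

The probe turns with the estimated rotor, and the main flux runs ahead of it at the estimated slip $\hat s$. Define

$$
\beta=\frac{\epsilon}{e^{j\chi}+\epsilon},\qquad
\hat y=g+ju+\beta(q-ju),\qquad
\varrho=\frac{i}{\psi^\star}-\hat y, \tag{4}
$$

with real parameters $g,q$. The residual $\varrho$ vanishes when the main flux sees the admittance $g+ju$ and the probe sees the *real* admittance $g+q$.

The control and update laws are

$$
v=R_si+\dot\psi^\star-k_c\psi^\star\varrho,\qquad
\hat\omega=-K\operatorname{sgn}(\operatorname{Im}\varrho), \tag{5}
$$

$$
\dot g=k\operatorname{Re}\varrho,\qquad
\dot q=\frac k\epsilon\operatorname{Re}\varrho\,\cos\chi,\qquad
\dot{\hat s}=\operatorname{Proj}\Big[\frac k\epsilon\operatorname{Re}\varrho\,\sin\chi\Big]. \tag{6}
$$

The derivative $\dot\psi^\star$ is computed from (3), so no measurement is differentiated. Solutions are taken in the sense of Filippov. In particular, during sliding $\hat\omega=\dot{\hat\theta}$ is the equivalent control. We set $k_c=0$ until Section VII.

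**Assumption 2.** The operating torque range $[u_-,u_+]$ satisfies $0<u_-<u_+<F(s_+)$.

The projection in (6) stops $\hat s$ at the ends of $[s_-,s_+]$, where $s_-=au_-/(2m_+)$. Since $F(\nu)\le m_+\nu/a$ for $\nu\ge0$, every operating slip lies inside this interval. For a single cage with $\alpha=a$, $F(s_+)$ is 55% of the pull-out value. Negative torques are handled by complex conjugation.

**Assumption 3.** $\psi(0)=\Psi$, and $\|1-\xi(0)/\Psi\|\le\eta_0$ for a known $\eta_0\ge1$.

Any known initial stator flux, such as that of a de-energized machine, can be moved to $\Psi$ by a voltage pulse. We take $\hat\theta(0)=\chi(0)=\epsilon(0)=0$, so that $\psi\equiv\psi^\star$.

Put $\eta_\alpha=1-\xi_\alpha/\psi^\star$ and $e=\hat\omega-\omega$. Then (1) becomes

$$
\begin{gathered}
\dot\eta=-\alpha\eta+P(1-\eta),\qquad \varrho=\gamma+\langle\eta\rangle-\hat y,\\
P=je+j\hat s(1-\beta)+\frac{\dot\epsilon}{e^{j\chi}+\epsilon}.
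\end{gathered}\tag{7}
$$

The slip corresponding to $u$ is $s=F^{-1}(u)\in[0,s_+)$. The parameter errors are

$$
\tilde s=s-\hat s,\qquad\tilde g=\operatorname{Re}Y(s)-g,\qquad\tilde q=q^\circ-q,
$$

where $q^\circ=\gamma-\operatorname{Re}Y(s)$. We also set $E=\tilde q+\langle N(\tilde s)\rangle$.

In this section, the next one and the Appendix, the constants $c,C$ and those in $O(\cdot)$ depend only on $a,b,m_\pm,u_\pm$. They do not depend on the order of the rotor. The following lemma is proved in the Appendix.

**Lemma 1.** Let Assumptions 1 and 2 hold, with $u\in[0,u_+]$ and $\hat s\in[s_-,s_+]$. There is a smooth function $H(s,\hat s)$, with first derivatives $O(1)$, that satisfies

$$
c\le|H|\le C,\qquad|\arg H|\le1.2. \tag{8}
$$

There is also a smooth function $\eta^1(\chi,\epsilon,s,\hat s,\tilde q)=O(\epsilon|E|)$ such that, with

$$
w=\eta-(1-\beta)N(s)-\beta N(\tilde s)-\eta^1,
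$$

the residual in (7) is

$$
\varrho=\tilde g+2\operatorname{Re}(H\beta E)+\langle w\rangle. \tag{9}
$$

Moreover, there are $r_0>0$ and an $s$-dependent quadratic form $S$, with $c\|w\|^2\le S(w)\le C\|w\|^2$, for which the following holds. While $\operatorname{Im}\varrho=0$ and $r:=\epsilon+\epsilon|E|+\|w\|\le r_0$,

$$
\dot S\le-c\|w\|^2+C\|w\|\mathcal R,\qquad
|e-\tilde s|\le C(\|w\|+\epsilon|E|+\mathcal R), \tag{10}
$$

where

$$
\mathcal R=r\epsilon|E|+\epsilon(|\dot q|+|\dot{\hat s}|)+(1+|E|)(|\dot u|+|\dot\epsilon|).
$$

**Remark 3.** Like the flux-norm regression of [1], which suggested this construction, (9) does not contain the speed. It has three parameter errors, whatever the number of rotor modes.

## V. SPEED OBSERVER

Fix $\epsilon_0>0$ and put $t_1=1+a^{-1}\ln(\eta_0/\epsilon_0)$ and $t_2=t_1+1/\epsilon_0$. The drive starts as follows.

- On $[0,t_1]$, keep $u=\epsilon=0$.
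- On $[t_1,t_2]$, raise $\epsilon$ linearly to $\epsilon_0$, and $u$ linearly to a value in $[u_-,u_+]$.
- Until $t_2$, hold $g=q=0$ and $\hat s=s_+$. At $t_2$, reset $g$ so that $\operatorname{Re}\varrho=0$, and switch on (6).

For $t\ge t_2$ we allow $u(t)\in[u_-,u_+]$ and $0<\epsilon(t)\le\epsilon_0$, and define

$$
\kappa(t)=\frac{|\dot u|+|\dot\epsilon|}{\epsilon}.
$$

**Proposition 2.** Let Assumptions 1–3 hold. There are positive constants $k_*,\kappa_*,K_0,c,C$, depending only on $a,b,m_\pm,u_\pm$, with the following property. Let $\omega$ be any measurable function with $|\omega|\le\Omega$, and let

$$
\epsilon_0\le k\le k_*,\qquad K\ge\Omega+K_0,\qquad\kappa(t)\le\kappa_*k.
$$

Then $\psi,\xi,i,v,g,q$ are bounded, and $\operatorname{Im}\varrho=0$ for $t\ge t_1$. For almost every $t\ge t_2$,

$$
|\hat\omega-\omega|\le C\Big[e^{-ck(t-t_2)}+\kappa(t)+\int_{t_2}^te^{-ck(t-t')}\kappa(t')\,dt'\Big]. \tag{11}
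$$

For $t\ge t_1$, we have $\big||\psi|-\Psi\big|\le\epsilon\Psi$ and

$$
\tau=\Psi^2\big[u+\epsilon(u\cos\chi-q\sin\chi)\big]. \tag{12}
$$

*Proof.* **Step 1: sliding.** As long as $\|\eta\|,q,\epsilon\dot q,\dot u,\dot\epsilon$ are $O(1)$, (7) gives

$$
\frac d{dt}\operatorname{Im}\varrho=e\operatorname{Re}\langle1-\eta\rangle+O(1).
$$

We have $\operatorname{Re}\langle1-N(s)\rangle\ge m_-/1.09$. The coefficient of $e$ is therefore at least $m_-/2$ when $\|\eta-N(s)\|$ is small. Off the sliding surface, $e\operatorname{sgn}(\operatorname{Im}\varrho)\le-K_0$.

For large $K_0$, it follows that $|\operatorname{Im}\varrho|$ decreases at rate at least one until it vanishes, and then stays zero. The bounds below keep these conditions in force when $k_*$ is small. They do not depend on $K_0\ge s_+$, so $K_0$ can be fixed last.

**Step 2: start-up.** On $[0,t_1]$ we have $P=j(e+s_+)$ and $\operatorname{Im}\varrho=\operatorname{Im}\langle\eta\rangle$. Hence

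$$
\frac12\frac d{dt}\|\eta\|^2=-\langle\alpha|\eta|^2\rangle+(e+s_+)\operatorname{Im}\varrho\le-a\|\eta\|^2.
$$

Thus $\|\eta\|\le\epsilon_0$ on $[t_1-1,t_1]$, and sliding begins by time $t_1$. At that time $w=\eta$.

On $[t_1,t_2]$ we have $|E|\le C$, $\dot q=\dot{\hat s}=0$ and $|\dot u|+|\dot\epsilon|\le C\epsilon_0$. While $r\le r_0$, this gives $\mathcal R\le C\epsilon_0$, and (10) yields $\|w\|\le C\epsilon_0$. So $r\le C\epsilon_0<r_0$ throughout the ramp. By (9), the reset leaves $|\tilde g(t_2)|\le C\epsilon_0$.

**Step 3: a Lyapunov function.** For $t\ge t_2$ introduce

$$
W=w/\epsilon,\qquad G=\tilde g/\epsilon,\qquad x=(G,\tilde q,\tilde s),\qquad z=(W,x),
$$

with $|z|^2=\|W\|^2+|x|^2$. Step 2 gives $|z(t_2)|\le C$. Put $E_0=\tilde q+jF(\tilde s)$ and

$$
U=\tfrac12G^2+\tfrac12\tilde q^2+\int_0^{\tilde s}F(\nu)\,d\nu,
$$

$$
\Gamma=\big[G+\operatorname{Re}(E_0e^{-j\chi})\big]\big[G+2\operatorname{Re}(HEe^{-j\chi})\big].
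$$

Since $|\tilde s|\le s_+$, (2) gives $|E-E_0|\le0.3|E_0|$. By (8) and $\cos1.2>0.36$, the mean of $\Gamma$ over $\chi$ satisfies

$$
\Gamma_0=G^2+\operatorname{Re}(\bar E_0HE)\ge G^2+0.06\,|H||E_0|^2\ge c|x|^2. \tag{13}
$$

Define

$$
\Phi=\frac1{\hat s}\int_0^\chi(\Gamma-\Gamma_0)\,d\chi',\qquad V=S(W)+U+k\Phi,
$$

where the other variables are frozen in the integral. The function $\Phi$ is smooth, periodic in $\chi$ and $O(|x|^2)$. For small $k$ we therefore have $c|z|^2\le V\le C|z|^2$. Fix a constant $V_*$, depending only on $a,b,m_\pm,u_\pm$, with $V(t_2)<V_*$.

**Step 4: its derivative.** While $V\le V_*$, we have $|z|\le C$ and $r\le C\epsilon\le Ck<r_0$. Since $\beta/\epsilon=e^{-j\chi}+O(\epsilon)$, (9) reads

$$
\varrho/\epsilon=G+2\operatorname{Re}(HEe^{-j\chi})+O(\|W\|+k|x|). \tag{14}
$$

By (6), both $|\dot x|$ and $\mathcal R/\epsilon$ are then at most $C(k|z|+\kappa)$. From (10),

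$$
\frac d{dt}S(W)\le-c\|W\|^2+Ck\|W\||z|+C\kappa|z|.
$$

The projection can only decrease $\dot U$, because $s\in[s_-,s_+]$ and $F(\tilde s)$ has the sign of $\tilde s$. So (6) and (14) give

$$
\dot U\le-k\Gamma+Ck|x|(\|W\|+k|x|)+C\kappa|z|.
$$

Since $\dot\chi=\hat s$, we also have

$$
\dot\Phi=\Gamma-\Gamma_0+O(k|z|^2+\kappa|z|).
$$

The terms $k\Gamma$ cancel in $\dot V$. Using (13),

$$
\dot V\le-c\|W\|^2-ck|x|^2+C\big(k\|W\||z|+k^2|z|^2+\kappa|z|\big).
$$

For small $k_*$, Young's inequality gives

$$
\dot V\le-2ckV+C\kappa\sqrt V. \tag{15}
$$

For small $\kappa_*$ the right side is negative at $V=V_*$. Hence all the bounds persist for every $t\ge t_2$.

Integrating (15) for $\sqrt V$ proves (11), because $|e|\le C(|z|+\kappa)$ by (10). The flux bound follows from (3). Finally, $\tau=|\psi^\star|^2\operatorname{Im}\hat y$ during sliding, and substituting (3) and (4) gives (12). ∎

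**Corollary 1.** In Proposition 2, let $u$ be constant after $t_2$.

(i) If $\epsilon\equiv\epsilon_0$, then $\hat\omega-\omega\to0$ exponentially and $\hat\theta-\theta$ converges to a constant.

(ii) If $\epsilon(t)=\epsilon_0[1+\tfrac12\kappa_*k(t-t_2)]^{-2}$, then $\hat\omega-\omega\to0$, $\tau\to\Psi^2u$ and $|\psi|\to\Psi$.

*Proof.* In (i), $\kappa=0$. In (ii), $\kappa\le\kappa_*k$ and $\kappa\to0$. Apply Proposition 2. ∎

**Remark 4.** In case (i), the continuous signal $\hat\theta$ can replace an incremental encoder. In case (ii), the probe is integrable, so the excitation is not persistent. Case (ii) is a noise-free statement, since errors in $\varrho$ enter (6) divided by $\epsilon$.

**Remark 5.** Standstill, reversals and zero stator frequency are included. This is compatible with the indistinguishable trajectories of [2], because Assumption 3 fixes the stator flux.

## VI. SPEED REGULATION

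Now let the speed obey

$$
J\dot\omega=\tau-T_L,
$$

with unknown constants $J>0$ and $T_L$. Let $\omega^\star$ be a constant reference, possibly zero.

Let $(A_f,B_f,C_f)$ be a minimal realization of $(p^2+1)/(p+1)^3$, and put

$$
h(l)=\tfrac12(u_++u_-)+\tfrac12(u_+-u_-)\tanh l .
$$

End the ramp at $u=h(0)$. From $t_2$ on, keep $\epsilon=\epsilon_0$ and run the following regulator from zero initial conditions:

$$
\begin{aligned}
\dot f&=\hat s\,[A_ff+B_f(\hat\omega-\omega^\star)],&\qquad \hat\nu&=k_\omega C_ff,\\
\dot l_1&=-k_\omega(2\hat\nu-l_2),&\qquad \dot l_2&=k_\omega(\hat\nu-l_2),\\
u&=h(l_1).
\end{aligned}\tag{16}
$$

This is a saturated, filtered PI controller preceded by a notch at the probe frequency.

**Proposition 3.** Let Assumptions 1–3 hold, with $\epsilon_0\le k\le k_*$ and $u_-<T_L/\Psi^2<u_+$. Fix the machine, $J$, $T_L$, $\omega^\star$ and $\omega(0)$. For all sufficiently small $k_\omega$, and then all sufficiently large $K$, the error $\hat\omega-\omega$ tends to zero exponentially. Moreover, $\omega-\omega^\star$ converges exponentially to a zero-mean sinusoid of amplitude at most $\epsilon_0\Psi^2m_+/(aJ)$.

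*Proof.* Constants may now depend on all data except $k_\omega$ and $K$. Put $\varphi(l_1)=(\Psi^2h(l_1)-T_L)/J$, and let $l^*$ be its zero.

Consider first the ideal slow system

$$
\nu'=\varphi(l_1),\qquad l_1'=l_2-2\nu,\qquad l_2'=\nu-l_2,
$$

written as $Z'=\mathcal F(Z)$ for $Z=(\nu,l_1-l^*,l_2)$. The proper function

$$
V_0=\int_{l^*}^{l_1}\varphi+\tfrac12\nu^2+\tfrac12(\nu-l_2)^2
$$

satisfies $V_0'=-(\nu-l_2)^2$. LaSalle's theorem gives global asymptotic stability. The linearization has the Hurwitz polynomial $p^3+p^2+\varphi'(l^*)(2p+1)$.

Add to $V_0$ the integral of $|Z|^2$ along the forward trajectory. The result is a proper function $V_s$ that satisfies, on every compact set,

$$
c|Z|^2\le V_s\le C|Z|^2,\qquad|\nabla V_s|\le C|Z|,\qquad\nabla V_s\cdot\mathcal F\le-c|Z|^2.
$$

For the actual system define

$$
\varpi=\frac{\epsilon_0\Psi^2}{Js}(u\sin\chi+q^\circ\cos\chi),\qquad
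\nu=k_\omega(\omega-\omega^\star-\varpi).
$$

By (12), $\dot\nu=k_\omega[\varphi(l_1)+O(|z|+|\dot u|)]$.

Let $f_r(\chi,u)$ be the periodic solution of $\partial_\chi f_r=A_ff_r+B_f\varpi$, and put

$$
\tilde f=k_\omega(f-f_r)+A_f^{-1}B_f\nu .
$$

The notch gives $C_ff_r=0$, and the unit static gain then gives $\hat\nu=\nu+C_f\tilde f$. Write $\mathcal N=|z|+|\tilde f|$. Using $|e|\le C(|z|+|\dot u|)$, we obtain

$$
\begin{aligned}
|\dot u|&\le Ck_\omega(|Z|+\mathcal N),\\
\dot{\tilde f}&=\hat sA_f\tilde f+k_\omega\,O(|Z|+\mathcal N),\\
\dot Z&=k_\omega\big[\mathcal F(Z)+O(\mathcal N+k_\omega|Z|)\big].
\end{aligned}
$$

Let $A_f^\top\Pi+\Pi A_f=-I$ and $\mathcal W=V+\tilde f^\top\Pi\tilde f+V_s$. The torque is bounded during start-up, so $\mathcal W(t_2)$ is bounded independently of $k_\omega\le1$ and $K$. On a fixed larger sublevel set, (15) gives

$$
\dot{\mathcal W}\le-c\mathcal N^2-ck_\omega|Z|^2+Ck_\omega\mathcal N(\mathcal N+|Z|)+Ck_\omega^2|Z|^2\le-ck_\omega\mathcal W
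$$

for small $k_\omega$.

These estimates hold as long as the hypotheses of Proposition 2 do. On the sublevel set, $\kappa\le Ck_\omega$ and $|\omega|\le C/k_\omega$. Choosing first $k_\omega$ and then $K$ therefore keeps those hypotheses valid for all time, and $\mathcal W\to0$ exponentially.

The amplitude bound follows from $|q^\circ-ju|=|\langle N(s)\rangle|\le m_+s/a$. ∎

## VII. REMOVAL OF THE FLUX DRIFT

With $k_c=0$, (5) imposes the flux in open loop, so a voltage offset would accumulate. This is the objection raised in [1] against integration-based schemes; see [18] for a review of remedies. We show that the term $k_c$ removes the problem locally at high speed.

Replace the stator equation by $\dot\psi=v-R_si+v_d$, where $v_d$ is a measurable disturbance. Assumption 3 is dropped. With $\tilde\psi=\psi^\star-\psi$, the distance from the exact regime is

$$
\mathcal E=|\tilde\psi|+\|\eta-(1-\beta)N(s)\|+|\tilde g|+|\tilde q|+|\tilde s|.
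$$

**Proposition 4.** Let Assumptions 1 and 2 hold. Fix the machine and constants $u\in[u_-,u_+]$, $0<\epsilon\le k\le k_*$ and $k_c>0$. There is $\omega_0>0$ such that, for every $\Omega\ge\omega_0$, there are $r_1,c,C>0$ with the following property. Suppose that

$$
\omega_0\le|\omega|\le\Omega,\qquad|\dot\omega|\le\omega^2/\omega_0,\qquad K\ge\Omega+K_0.
$$

If $\operatorname{Im}\varrho(t_0)=0$ and $\mathcal E(t_0)+\sup|v_d|\le r_1$, then for almost every $t\ge t_0$,

$$
\mathcal E(t)+|\hat\omega-\omega|\le C\big[e^{-c(t-t_0)}\mathcal E(t_0)+\sup|v_d|\big].
$$

*Proof.* Put $\gamma_\infty=\gamma+\langle1\rangle$. The closed loop satisfies

$$
\dot{\tilde\psi}=k_c\psi^\star\varrho-v_d,\qquad
\varrho=\gamma_\infty-\frac{\langle\xi\rangle+\gamma_\infty\tilde\psi}{\psi^\star}-\hat y. \tag{17}
$$

We work on the sliding surface with $\mathcal E$ small. There the projection is inactive and $\operatorname{Re}(\langle\xi\rangle/\psi^\star)\ge m_-/2$.

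By the implicit function theorem, there is a unique small angle $\phi$ such that, with $\psi_1=\psi^\star e^{-j\phi}$ and $X=\langle\xi\rangle/\psi_1$, the number $\varrho_1=\gamma_\infty-X-\hat y$ is real. Put $\zeta=\tilde\psi/\psi_1$. Then

$$
\varrho-\varrho_1=X-e^{-j\phi}(X+\gamma_\infty\zeta)
$$

is real. Its imaginary part determines $\phi$ as a smooth function of $(X,\zeta)$, with $\phi=\gamma_\infty\operatorname{Im}\zeta/\operatorname{Re}X+O(|\zeta|^2)$. Its real part gives

$$
\varrho=\varrho_1-\gamma_\infty\frac{\operatorname{Re}(\bar X\zeta)}{\operatorname{Re}X}+O(|\zeta|^2). \tag{18}
$$

The variable $1-\xi/\psi_1$ obeys (7), with $\varrho_1$ in place of $\varrho$, with $e_1=e-\dot\phi$ in place of $e$, and with the additional forcing $\alpha(1-e^{j\phi}+\zeta)$. Build $z$ from this variable as in Section V. Then $|z|+|\zeta|$ is equivalent to $\mathcal E$.

Differentiating $\operatorname{Im}\varrho_1=0$ determines $e_1$ as a smooth function of $(\chi,z,\zeta)$, of size $O(\mathcal E)$. Consequently,

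$$
\dot z=\mathcal G(\chi,z,\zeta),\qquad\dot\zeta=-j\omega\zeta+O(\mathcal E+|v_d|). \tag{19}
$$

The map $\mathcal G$ is smooth and periodic in $\chi$. Neither it nor the constant in (19) depends on $\omega$. The field $\mathcal G(\chi,z,0)$ is the one of Section V, and satisfies (15) with $\kappa=0$.

Now use (17), (18) and the identity

$$
2\operatorname{Re}\zeta\operatorname{Re}(\bar X\zeta)=|\zeta|^2\operatorname{Re}X+\operatorname{Re}(\bar X\zeta^2).
$$

Taylor expansion gives

$$
\frac d{dt}(V+|\tilde\psi|^2)\le-c|z|^2-k_c\gamma_\infty|\tilde\psi|^2+\operatorname{Re}(\Lambda_1\zeta+\Lambda_2\zeta^2)+C\mathcal E^3+C\mathcal E|v_d|.
$$

Here $\Lambda_1(\chi,z)$ is real-linear in $z$, and $\Lambda_2$ depends only on $\chi$. Both are smooth and periodic in $\chi$. Define

$$
V_c=V+|\tilde\psi|^2+\operatorname{Re}\frac{\Lambda_1\zeta+\frac12\Lambda_2\zeta^2}{j\omega}.
$$

By (19) and the bound on $\dot\omega$, the derivative of the last term is

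$$
-\operatorname{Re}(\Lambda_1\zeta+\Lambda_2\zeta^2)+O\big(\mathcal E(\mathcal E+|v_d|)/\omega_0\big).
$$

For large $\omega_0$ and small $\mathcal E$, the function $V_c$ is therefore equivalent to $\mathcal E^2$, and

$$
\dot V_c\le-cV_c+C|v_d|\sqrt{V_c}.
$$

For small $r_1$ this keeps the solution in the neighborhood considered and proves the bound on $\mathcal E$.

Finally, $|e|\le|e_1|+|\dot\phi|\le C[(1+\Omega)\mathcal E+|v_d|]$. This gives the bound on the speed error. For small $r_1$ it also keeps the equivalent control inside $(-K,K)$. By (17), the coefficient of $\hat\omega$ in $\frac d{dt}\operatorname{Im}\varrho$ is positive, so sliding persists. ∎

## VIII. CONCLUSIONS

The speed of an IM can be estimated exactly without identifying its rotor. For band-limited stationary signals and distributed rotors, the excitation required is mirror overlap of the slip spectrum. Under Assumptions 1–3, a drive with three adapted parameters creates this overlap, and its convergence bounds do not depend on the order of the rotor or on its motion.

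The analysis assumes linear magnetics, noise-free currents and ideal sliding. It does not cover torque commands that cross zero after start-up. Flux drift is removed only locally, at high speed and constant torque command, and that correction has not been combined with the outer loop. The gain and speed thresholds have not been evaluated numerically, and no simulations or experiments are reported.

## APPENDIX

### Proof of Lemma 1

**The gain $H$.** Define

$$
L_\alpha(\nu)=\frac{\alpha}{(\alpha+js)(\alpha+j\nu)},\qquad
Q_1=\langle L(s-\hat s)\rangle,\qquad Q_2=\overline{\langle L(s+\hat s)\rangle},
$$

and $H=Q_2/(Q_1+Q_2)$.

The integrand of $Q_2$ has argument in $[0,(2s+\hat s)/a]\subset[0,0.9]$. That of $Q_1$ has argument in $[-(s+\max(\tilde s,0))/a,\,0.3]\subset[-0.6,0.3]$. Hence $Q_1$ and $Q_2$ lie in the same respective sectors, have real parts at least $c$, and have moduli at most $C$. Moreover,

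$$
-0.3\le\arg Q_2-\arg Q_1\le\frac{3s+\max(s,\hat s)}a\le1.2.
$$

The argument of $Q_1+Q_2$ lies between those of $Q_1$ and $Q_2$, which proves (8). Differentiation under the integral bounds the derivatives of $H$.

**The regression.** Put

$$
\eta^\circ=(1-\beta)N(s)+\beta N(\tilde s),\qquad\mu=\frac{\beta E}{Q_1+Q_2},
$$

$$
\eta^1=L(s+\hat s)\bar\mu-L(s-\hat s)\mu,\qquad e^1=-2\operatorname{Im}\mu.
$$

Since $\operatorname{Im}Y(s)=u$, we have $\gamma+\langle\eta^\circ\rangle-\hat y=\tilde g+\beta E$. Also,

$$
\beta E+\langle\eta^1\rangle=Q_2\mu+\overline{Q_2\mu}=2\operatorname{Re}(H\beta E).
$$

This proves (9). In particular, $\operatorname{Im}\varrho=\operatorname{Im}\langle w\rangle$.

**The equation for $w$.** Let $r\le1$. We use

$$
\dot\beta=-j\hat s\beta(1-\beta)+O(|\dot\epsilon|),\qquad\alpha N(\nu)=j\nu(1-N(\nu)),
$$

together with $|\dot s|\le C|\dot u|$ and $|\dot E|\le C(|\dot u|+|\dot q|+|\dot{\hat s}|)$. With $P^\circ=js-j\hat s\beta$, direct substitution gives

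$$
\dot\eta^\circ=-\alpha\eta^\circ+P^\circ(1-\eta^\circ)+O(\mathcal R).
$$

Next, $\dot\mu=-j\hat s\mu+O(\mathcal R)$ and $je^1=\bar\mu-\mu$. Therefore

$$
\dot\eta^1=-(\alpha+js)\eta^1+je^1(1-N(s))+O(\mathcal R).
$$

Put $\delta=e-\tilde s-e^1$, so that $P=P^\circ+j(e^1+\delta)+O(|\dot\epsilon|)$. Subtracting the two equations from (7) gives

$$
\dot w=-(\alpha+js)w+j\delta(1-N(s))+R, \tag{20}
$$

$$
R=j\hat s\beta(\eta^1+w)+j(e^1+\delta)(N(s)-\eta)+O(\mathcal R).
$$

Since $\|N(s)-\eta\|\le Cr$, we get $\|R\|\le Cr(\|w\|+|\delta|)+C\mathcal R$.

During sliding $\operatorname{Im}\langle\dot w\rangle=0$. As $\operatorname{Re}\langle1-N(s)\rangle\ge m_-/1.09$, (20) gives $|\delta|\le C(\|w\|+\|R\|)$. For $r\le r_0$ with $r_0$ small, it follows that

$$
|\delta|\le C(\|w\|+\mathcal R),\qquad\|R\|\le C(r\|w\|+\mathcal R). \tag{21}
$$

The first bound proves the second inequality in (10).

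**The quadratic form.** Put

$$
w_2=\operatorname{Im}w,\qquad w_0=\operatorname{Re}w-\frac s\alpha w_2,\qquad n_\alpha=1+\frac{s^2}{\alpha^2}.
$$

For $R=0$ and constant $s$, (20) reads

$$
\dot w_0=-\Big(\alpha-\frac{s^2}\alpha\Big)w_0+sn_\alpha w_2,\qquad
\dot w_2=-sw_0-\alpha n_\alpha w_2+\frac\delta{n_\alpha}.
$$

The form $S=\frac12\langle w_0^2+n_\alpha w_2^2\rangle$ is uniformly equivalent to $\|w\|^2$, and along these equations

$$
\dot S=-\Big\langle\Big(\alpha-\frac{s^2}\alpha\Big)w_0^2+\alpha n_\alpha^2w_2^2\Big\rangle+\delta\langle w_2\rangle.
$$

The last term vanishes during sliding. The first is at most $-c\|w\|^2$, because $s\le0.3a$.

The remainder $R$ and the variation of $s$ add at most $C\|w\|(\|R\|+|\dot u|)$. By (21), after reducing $r_0$, this gives the first inequality in (10). ∎
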